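# Classifying the Polytopes of Generalized Domination Problems in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear descriptions, without additional variables, of problems that select vertices of a tree subject to rules on closed neighborhoods. For an arbitrary family of rules, with unconstrained vertices allowed, we characterize when the natural linear program is exact in all trees. We also prove a gap theorem: either inequalities whose supports have diameter at most four always suffice, or some trees require linear diameter.

For $(\sigma,\rho)$-domination we obtain a trichotomy covering all sets $\sigma,\rho$ of nonnegative integers. Inequalities on closed neighborhoods suffice exactly for three explicit families of pairs and for the degenerate pairs, for which no edge of any tree meets the solutions in all four possible ways. For every other pair, coefficients bounded in terms of the maximum degree suffice if one set is a singleton or if successive elements of each set differ by at most two. Otherwise exponential coefficients are necessary in some trees of bounded degree. In the bounded case we give the description explicitly. It includes the $f$-tuple dominating set polytope of every tree.

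Keywords: domination, paired-domination, $(\sigma,\rho)$-set, tree, polytope, linear programming

## 1. Introduction

Many variants of domination ask for a set of vertices that meets every closed neighborhood in a prescribed way. In trees, their polytopes have been determined one problem at a time. We ask which of these polytopes are described by local inequalities, and what is needed for the others.

Let $T=(V,E)$ be a tree. We write $\delta(v)$ and $\Delta(v)$ for the open and closed neighborhoods of $v$, and $E_v$ for the edges at $v$. For a vector $x$, let $x(W)=\sum_{i\in W}x_i$.

A *rule* at $v$ is a set $R_v\subseteq\{0,1\}^{\Delta(v)}$, whose members are *patterns*. The vertex is *free* if all patterns are allowed. A *solution* is a vector in $\{0,1\}^V$ that obeys all rules, and $P(T)$ is the convex hull of the solutions. Given a family $\Gamma$ of rules, a *$\Gamma$-tree* is a tree in which each vertex is free or carries a rule of $\Gamma$, with its neighbors in any order.

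A *description* of $P(T)$ is a finite system of linear inequalities in the variables $x_v$ whose solution set is $P(T)$. The *diameter* of an inequality is the largest distance between two vertices with nonzero coefficients. Statements about coefficients do not refer to the right-hand side.

The main examples are the $(\sigma,\rho)$-sets of Telle [1], where $\sigma,\rho\subseteq\mathbb N=\{0,1,\dots\}$. Here the number of selected neighbors must belong to $\sigma$ at each selected vertex and to $\rho$ at each other vertex. We call the pair $(\sigma,\rho)$

- *simple* if $\sigma=\rho$, or one set is contained in $\{0\}$, or one set is closed downward and the other is closed upward in $\mathbb N$;
- *tame* if one set is a singleton, or successive elements of each set differ by at most two;
- *degenerate* if no tree has an edge $uv$ such that its $(\sigma,\rho)$-sets meet $\{u,v\}$ in all four possible subsets.

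Several of these polytopes are known in trees. The results in [2] cover domination and independent domination, and those in [3, 4] cover $f$-domination and total $f$-domination. Tural and Arı [5] treat paired-domination, with additional variables for the matching. All these descriptions are local. The study in [6] considers $f$-tuple domination, where $\Delta(v)$ must contain at least $f_v$ selected vertices. It describes the polytope for stars and disproves a conjectured description for 2-tuple domination in trees. To our knowledge, no description for all trees was known.

With additional variables, compact formulations are available in great generality [7]. Conditions under which descriptions can be glued directly were found by Margot and by the authors in [8]. Composition across a small cut is used for domination in [9], and gluing with one hidden parameter has an algebraic counterpart in [10].

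Our starting point is the step in [5] that matches partial solutions on the two sides of an edge. It can be read as a choice of the joint distribution of the two endpoints. We show that just three such choices account for every family of rules whose natural relaxation is exact (Theorem 3.1). We then show that, for any family, either diameter four always suffices or linear diameter is needed (Theorem 4.1). For $(\sigma,\rho)$-sets, Theorem 4.2 gives the following classification.

| Pair | Description in trees | Examples |
|---|---|---|
| Simple or degenerate | Closed neighborhoods suffice | Domination, total domination, independent domination |
| Neither, but tame | Linear diameter needed, coefficients bounded in terms of the degree | 2-tuple domination, perfect domination, induced matchings |
| All others | Linear diameter and exponential coefficients needed | $(\{1,4\},\mathbb N)$ |

We do not list the degenerate pairs. This exception disappears if pendant vertices are left free, and the classification is then fully explicit. The condition on successive elements is the one known from the general factor problem [11].

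The description for tame pairs (Theorem 2.4) allows the pair to vary from vertex to vertex. For intervals it takes a closed form, which covers $f$-tuple domination and extends to matching variables (Corollary 2.7).

## 2. Linear Programming and Local Rules in Trees

The strongest relaxation that treats each rule separately is

$$\text{(LP-R)}\qquad \text{minimize } \sum_{v\in V}w_vx_v\quad\text{s.t.}\quad x|_{\Delta(v)}\in\operatorname{conv}R_v,\ \forall v\in V.$$

Let $Q(T)$ be its feasible region. It can be larger than $P(T)$. Consider the path $1,2,3,4$ with free ends and the rule $(\{1\},\mathbb N)$ at vertices 2 and 3. The point $(1,\frac12,\frac12,0)$ belongs to $Q(T)$ but violates the valid inequality $x_1+x_3\le 1+x_4$.

The *state* of an edge $e=uv$ is the pair of values at its ends. On patterns and solutions, put $z_e=x_ux_v$. The indicators of the four states are

$$z_e,\qquad x_u-z_e,\qquad x_v-z_e,\qquad 1-x_u-x_v+z_e. \tag{1}$$

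Thus, under a distribution with mean $x\in[0,1]^V$, the mean of $z_e$ lies in the nonempty interval $I_e=[\underline z_e,\overline z_e]$ given by the Fréchet bounds

$$\underline z_e=\max\{0,x_u+x_v-1\},\qquad \overline z_e=\min\{x_u,x_v\}.$$

For a given $x$, let $K_v$ be the set of means of $(z_e)_{e\in E_v}$ over all distributions on $R_v$ with mean $x|_{\Delta(v)}$. This set is a polytope, possibly empty. We begin with the standard gluing argument (compare [5, 7]).

**Proposition 2.1.** *A point $x\in[0,1]^V$ belongs to $P(T)$ if and only if some $z\in\mathbb R^E$ satisfies $z|_{E_v}\in K_v$ for all $v$.*

*Proof.* A distribution on solutions with mean $x$ supplies such a $z$. Conversely, choose a distribution on each $R_v$ with the means prescribed by $(x,z)$. By (1), the distributions at the ends of an edge agree on its state. Root the tree, draw a pattern at the root, and draw the pattern of each child conditionally on the state of its parent edge. The result is a random solution with mean $x$. □

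An affine function of $x|_{\Delta(v)}$ and $z|_{E_v}$ is *valid* if it is nonnegative on all patterns of $R_v$. A *box* is a nonempty product of closed intervals. A finite list $\mathcal L_v$ of valid functions is *separating* if, for every $x\in[0,1]^V$ and every box $B\subseteq\prod_{e\in E_v}I_e$ disjoint from $K_v$, some member is negative throughout $\{x\}\times B$.

**Proposition 2.2.** *Every rule has a separating list.*

*Proof.* For $J\subseteq E_v$, let $P_v^J$ be the convex hull of the patterns extended by the coordinates $z_e$, $e\in J$. Take the union of finite defining systems of these polytopes.

Given $x$ and $B$, choose a minimal $J$ such that the projections of $B$ and $K_v$ on $J$ are disjoint. By Helly's theorem, at most $|J|+1$ of the inequalities defining these projections are already inconsistent. By minimality, they include a bound of $B$ for each $e\in J$. Since $B$ is nonempty, exactly one of them comes from $P_v^J$, and it is violated throughout $B$. □

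A *subtree inequality* is formed as follows.

1. Choose a subtree $U$, possibly a single vertex, and choose $g_v\in\mathcal L_v$ and $\lambda_v>0$ for each of its vertices. For every edge $uv$ of $U$, the variable $z_{uv}$ must occur in both $g_u$ and $g_v$ and cancel in $\lambda_ug_u+\lambda_vg_v$.
2. In $\sum_v\lambda_vg_v\ge0$, replace each remaining $z_{uv}$ by $x_u$ or $x_v$ if its coefficient is positive, and by $0$ or $x_u+x_v-1$ if it is negative.

**Theorem 2.3.** *For arbitrary rules and separating lists, the subtree inequalities and $0\le x\le1$ describe $P(T)$.*

*Proof.* The inequalities are valid by construction. Let $x\in[0,1]^V\setminus P(T)$. By Proposition 2.1, the constraints $z_e\in I_e$ and $z|_{E_v}\in K_v$ are inconsistent.

Process the vertices one at a time. The branches at $v$ share no $z$-variables. Hence the values of $z|_{E_v}$ permitted by all current constraints other than that of $v$ form either the empty set or a box disjoint from $K_v$. In the first case, delete the constraint of $v$. In the second, replace it by $g_v\ge0$, where $g_v\in\mathcal L_v$ is negative on the box. The system remains inconsistent.

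Take a minimal inconsistent subsystem of the final system. It contains some $g_v$, because the intervals $I_e$ are nonempty. By Farkas' lemma, a combination of its inequalities with positive multipliers cancels $z$ and leaves a negative constant.

An edge $e=uv$ divides the subsystem into four groups: the two sides of $e$ and the two bounds on $z_e$. Different groups share only $z_e$, and each confines it to an interval. By Helly's theorem on the line and minimality, at most two groups are nonempty. If these are the two sides, minimality also forces $z_e$ to occur in both $g_u$ and $g_v$.

The vertices represented in the subsystem therefore form a subtree as in step 1, and every other variable that occurs is cancelled by one bound. The Farkas combination is a subtree inequality violated by $x$. □

We now let each vertex carry its own pair $\sigma_v,\rho_v\subseteq\{0,\dots,\deg(v)\}$. We may assume that both sets are nonempty: an empty set can be replaced by $\{0\}$ if we add the equation for $x_v$ that it forces.

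We use the following theorem of Grötschel [12]. For nonempty $A\subseteq\{0,\dots,\deg(v)\}$, a point $w\in[0,t]^{E_v}$ lies in $t$ times the convex hull of the binary vectors with coordinate sum in $A$ if and only if the functions

$$w(E_v)-t\min A,\qquad t\max A-w(E_v), \tag{2}$$

$$(|W|-a)\,w(E_v)-(b-a)\,w(W)+a(b-|W|)\,t \tag{3}$$

are nonnegative. Here $a<b$ range over successive elements of $A$, and $W\subseteq E_v$ satisfies $a<|W|<b$.

The *$\sigma$-functions* at $v$ are (2) and (3) with $A=\sigma_v$, $w=z|_{E_v}$ and $t=x_v$. The *$\rho$-functions* use $A=\rho_v$, $w_{uv}=x_u-z_{uv}$ and $t=1-x_v$. Conditioning on the value at $v$ shows that these functions define $K_v$ within $\prod I_e$. For tame pairs we choose the following lists.

**List A.** If successive elements of each set differ by at most two, take all $\sigma$-functions $f$, all $\rho$-functions $f'$, and all averages $(f+f')/2$.

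**List B.** If $\rho_v=\{k\}$, put $t=x_v$ and $m=x(\delta(v))-k(1-t)$, so that $z(E_v)=m$ on every pattern. For $a,b,W$ as in (3) with $A=\sigma_v$, put

$$h_W=\frac{(|W|-a)m+a(b-|W|)t}{b-a}.$$

Take the functions

$$\pm(z(E_v)-m),\quad m-t\min\sigma_v,\quad t\max\sigma_v-m,\quad h_W-z(W),\quad h_W-m+z(E_v\setminus W).$$

If instead $\sigma_v$ is a singleton, exchange $(\sigma_v,z_{uv},x_v)$ with $(\rho_v,x_u-z_{uv},1-x_v)$.

**Theorem 2.4.** *If every vertex carries a tame pair, then $P(T)$ is described by $0\le x\le1$ and the subtree inequalities formed from Lists A and B with all $\lambda_v=1$. In particular, it has a description with integer coefficients bounded by a function of the maximum degree.*

Two claims are needed for the proof.

**Claim 2.5.** *List A is separating.*

*Proof of Claim 2.5.* On $[0,t]^{E_v}$, function (3) now equals $\|w-t\chi^W\|_1-t$, where $\chi^W$ is the incidence vector of $W$. Two sets $W$ that occur differ in at least two elements, and their sizes lie strictly between $\min A$ and $\max A$. By the triangle inequality, the sum of any two different functions in (2) and (3) is nonnegative on this cube.

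Take a minimal set of $\sigma$- and $\rho$-functions that are not simultaneously nonnegative anywhere in $B$. Suppose that it contains two functions $f_1,f_2$ of the same kind. Choose $p_i\in B$ at which $f_i$ is the only negative member. Some point between $p_1$ and $p_2$ has $f_1=0$. There $f_2\ge0$, and all other members are nonnegative, a contradiction.

Thus the set consists of one function, in which case we are done, or of one function $f$ and one function $f'$. By linear programming duality, $\max_B(\lambda f+(1-\lambda)f')<0$ for some $\lambda\in[0,1]$. All $z$-coefficients of $f$ and $f'$ are $\pm1$, so this maximum is affine in $\lambda$ on $[0,\frac12]$ and on $[\frac12,1]$. We can therefore take $\lambda\in\{0,\frac12,1\}$. □

**Claim 2.6.** *List B is separating.*

*Proof of Claim 2.6.* Suppose that no listed function is negative throughout $B$. Then $t\min\sigma_v\le m\le t\max\sigma_v$, and $B$ meets the hyperplane $z(E_v)=m$. Choose $\tau$ so that the point $z\in B$ with every coordinate nearest to $\tau$ lies on this hyperplane. We show that $z\in K_v$.

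Otherwise $z(W)>h_W$ for some $a,b,W$. Define $\theta,\theta'$ by $\theta+\theta'=t$ and $\theta a+\theta'b=m$. Then

$$h_W=\theta a+\theta'|W|=m-\theta'(b-|W|)=t|W|-\theta(|W|-a).$$

Since $z(W)\le\min\{m,t|W|\}$, both $\theta$ and $\theta'$ are positive. Replace $W$ by $\{e:z_e>\theta'\}$. This preserves $z(W)>\theta a+\theta'|W|$, and the same identities show that still $a<|W|<b$.

If $\tau\le\theta'$, the coordinates in $W$ are at their lower bounds in $B$, so $h_W-z(W)$ is negative throughout $B$. If $\tau>\theta'$, the other coordinates are at their upper bounds, so $h_W-m+z(E_v\setminus W)$ is negative throughout $B$. Both cases contradict our assumption. □

*Proof of Theorem 2.4.* Apply Theorem 2.3. All nonzero $z$-coefficients in the lists are $\pm1$, so the multipliers on a subtree are equal. For a fixed maximum degree there are finitely many local functions, and boundedly many contribute to each coefficient. The coefficients therefore belong to a fixed finite set of rational numbers. □

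Suppose that $\sigma_v=\{a_v,\dots,b_v\}$ and $\rho_v=\{c_v,\dots,d_v\}$ are intervals. Put

$$L_v=\max\{a_vx_v,\ x(\delta(v))-d_v(1-x_v)\},\qquad M_v=\min\{b_vx_v,\ x(\delta(v))-c_v(1-x_v)\}.$$

For a subtree with color classes $A$ and $C$, in either order, let $\partial A$ and $\partial C$ be the sets of edges leaving the subtree from these classes.

**Corollary 2.7.** *For interval rules, $P(T)$ consists of the points $x\in[0,1]^V$ that satisfy $L_v\le M_v$ for every vertex and*

$$\sum_{v\in A}L_v+\sum_{e\in\partial C}\underline z_e\ \le\ \sum_{v\in C}M_v+\sum_{e\in\partial A}\overline z_e \tag{4}$$

*for every subtree. If the selected vertices must also be paired by a perfect matching with incidence vector $y$, then the convex hull of the vectors $(x,y)$ is obtained by adding $y\ge0$ and $x_v=y(E_v)$ and using $\underline z_{uv}=\max\{y_{uv},x_u+x_v-1\}$.*

Maxima occur only on the left and minima only on the right, so these conditions are finite systems of linear inequalities.

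*Proof.* Within $\prod I_e$, the set $K_v$ is given by $L_v\le z(E_v)\le M_v$. A box misses it only if $L_v>M_v$ or one of these two inequalities fails throughout the box. Theorem 2.3 now gives (4).

With pairing, the state $11$ splits into two states with probabilities $y_e$ and $z_e-y_e$. This gives the new lower bound. Given that $v$ is selected, the local constraints on $y$ and $w=z-y$ are

$$y,w\ge0,\quad y_e+w_e\le1,\quad y(E_v)=1,\quad a_v-1\le w(E_v)\le b_v-1.$$

Their matrix is the incidence matrix of a bipartite graph, so they define an integral polytope. Hence $K_v$ has the same form as before, and the proofs of Proposition 2.1 and Theorem 2.3 apply with five states. □

The rule for $f$-tuple domination requires at least $f_v-1$ selected neighbors at a selected vertex and at least $f_v$ otherwise. Its polytope in trees is therefore given by Corollary 2.7.

For paired-domination, take $a_v=0$, $c_v=1$ and $b_v=d_v=\deg(v)$. The lower constraints on $z(E_v)$ are redundant, so we may choose $z=\underline z$. What remains is $\sum_{u\in\delta(v)}\min\{x_u-y_{uv},1-x_v\}\ge1-x_v$. This is equivalent to $x(\delta(v))\ge1$, which recovers the theorem in [5].

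## 3. Exact Relaxations in Trees

For a rule $R$ at $v$, let $R^i\subseteq\{0,1\}^{\delta(v)}$ consist of the assignments allowed when $x_v=i$. We distinguish three types of rules.

- A rule is *neutral* if $R^0=R^1$ or one of these sets is empty.
- It is *repelling* if $(\underline z_e)_{e\in E_v}\in K_v$ at every point of $\operatorname{conv}R$.
- It is *attracting* if $(\overline z_e)_{e\in E_v}\in K_v$ at every point of $\operatorname{conv}R$.

The rule of a free vertex has all three types.

**Theorem 3.1.** *We have $P(T)=Q(T)$ for all $\Gamma$-trees if and only if the rules of $\Gamma$ are all neutral, all repelling, or all attracting. Otherwise there is a counterexample whose free vertices are pendant.*

*Proof.* For sufficiency, apply Proposition 2.1 with $z_{uv}=x_ux_v$, $z=\underline z$, or $z=\overline z$, respectively.

For necessity, suppose that the rules share no type, and let $R\in\Gamma$ be nonneutral. Some linear function has unique maximizers $p$ on $R^1$ and $q$ on $R^0$ with $p\ne q$. Indeed, take a generic function whose maximizer on the cube belongs to exactly one of these sets. The segment between $(1,p)$ and $(0,q)$ is then a face of $\operatorname{conv}R$. Distinguish a neighbor at which $p$ and $q$ differ. On this face, its value is either complementary or equal to that of the center.

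Assume that it is complementary. Choose a rule $R'\in\Gamma$ with center $v$ that fails to be repelling at some point $x$. For each neighbor $u$, choose a closed side of the hyperplane $x_u+x_v=1$ containing this point. Intersect these halfspaces with $\operatorname{conv}R'$.

If the intersection were integral, $x$ would be the mean of a distribution on $R'$ that avoids $11$ or avoids $00$ on each edge. This would put $\underline z$ in $K_v$. Thus the intersection has a fractional vertex. For some $J\subseteq\delta(v)$, this is also a vertex of

$$\operatorname{conv}R'\cap\{x:x_u+x_v=1,\ \forall u\in J\}. \tag{5}$$

Give each $u\in J$ the rule $R$, with $v$ as its distinguished neighbor, and make all other neighbors free and pendant. Restricting each copy of $R$ to the above segment defines a face of $Q(T)$ that projects bijectively onto (5). Hence $Q(T)$ has a fractional vertex.

If the distinguished value equals that of the center, use a nonattracting rule and the hyperplanes $x_u=x_v$. □

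**Proposition 3.2.** *The rules of a pair $(\sigma,\rho)$, taken over all degrees, share a type if and only if the pair is simple.*

*Proof.* They are all neutral exactly when $\sigma=\rho$ or one set is empty. Complementing the center exchanges $\sigma$ with $\rho$ and repelling with attracting. It therefore suffices to show that they are all repelling exactly when $\sigma\subseteq\{0\}$, or $\rho=\emptyset$, or $\sigma$ is closed downward and $\rho$ upward.

In the first two cases, the state $11$ or $00$ never occurs, so $z=\underline z$. In the third, take a distribution with the given mean that minimizes the mean of $z(E_v)$. If both $11$ and $00$ occur on $uv$, flip the value at $u$ in equal masses of such patterns. This preserves the rule and the mean and decreases only $z_{uv}$, a contradiction.

Conversely, suppose that all the rules are repelling, and let $0<i\in\sigma$ and $j\in\rho$. Choose $0\le k\le\min\{i-1,j\}$ and a degree $d\ge\max\{i,j+1\}$. Fix $k$ neighbors to 1. The uniform distributions with center 1 and count $i$, and with center 0 and count $j$, give every other neighbor the means

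$$p=\frac{i-k}{d-k}>0,\qquad q=\frac{j-k}{d-k}<1.$$

Mix them with weights $t$ and $1-t$, where $tp=(1-t)(1-q)$. The center has mean $t\in(0,1)$, and each unfixed neighbor has mean $1-t$. In a distribution attaining $\underline z$, these neighbors are always complementary to the center. Hence $k\in\sigma$ and $d\in\rho$.

Taking $k=0$ shows that $\rho$ contains all large integers. Taking $j$ large then shows that $\sigma$ is closed downward. Finally, $i=1$ shows that $\rho$ is closed upward. □

## 4. Long Inequalities and Large Coefficients in Trees

The following two theorems are our main results.

**Theorem 4.1.** *For every family $\Gamma$ of rules, exactly one of the following holds.*

1. *For every $\Gamma$-tree, $P(T)$ has a description by inequalities of diameter at most four.*
2. *There are $\Gamma$-trees $T_n$ of bounded degree with $O(n)$ vertices such that every description of $P(T_n)$ contains an inequality of diameter at least $n$.*

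**Theorem 4.2.** *Let $\sigma,\rho\subseteq\mathbb N$, and impose $(\sigma,\rho)$ at every vertex.*

1. *If the pair is simple, then $P(T)=Q(T)$ for every tree. If it is degenerate, inequalities supported on closed neighborhoods describe $P(T)$ for every tree.*
2. *Otherwise there are trees $T_n$ of bounded degree with $O(n)$ vertices such that every description of $P(T_n)$ contains an inequality of diameter at least $n$.*
3. *In case 2, if the pair is tame, integer coefficients bounded in terms of the maximum degree suffice. If it is not tame, the trees $T_n$ can be chosen so that every description with integer coefficients has a coefficient of absolute value $\Omega(2^n)$.*

*If the rule is imposed only at nonpendant vertices, the same classification holds without the exception for degenerate pairs.*

Both proofs extract pieces from a point of $Q(T)\setminus P(T)$ and assemble them into long chains. We establish three claims first.

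A *gadget* is a tree with rules and a nonempty set $J$ of edges, called *ports*. Each port has an inner end and a free pendant outer end. To *join* two gadgets at a port of each, identify the outer end of either port with the inner end of the other.

A *variation* of a set $F$ of solutions is a real weighting $\nu$ of $F$ with total weight zero. Put $X(\nu)=\sum_s\nu_ss$ and $Z_{uv}(\nu)=\sum_s\nu_ss_us_v$. If $X(\nu)$ vanishes at both ends of $e$, then by (1) the states $00,11$ receive weight $Z_e(\nu)$ and the states $01,10$ receive weight $-Z_e(\nu)$.

Consider an affine function $g=\ell(x)+\sum_{e\in J}c_ez_e$, with all $c_e\ne0$, that is nonnegative on the solutions of a gadget. Let $F$ be the set of solutions at which it vanishes. We call $g$ a *link* if

- **(L1)** all four states of every port occur in $F$;
- **(L2)** for every $h\in\mathbb R^J$ with $c\cdot h=0$, some variation of $F$ has $X(\nu)=0$ and $Z_e(\nu)=h_e$ for all $e\in J$.

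The *sign* of a port is that of $c_e$. A link with one port is an *end*. For ends, (L2) is automatic.

**Claim 4.3.** *Join two links at ports of opposite signs, and add positive multiples of them that cancel the common variable. If a port remains, the sum is a link.*

*Proof of Claim 4.3.* The new zero set consists of the compatible pairs from the two old zero sets. Every member of either set has a partner, so (L1) holds.

Two variations that give equal weights to each state of the common edge can be *merged* into a variation of the compatible pairs with these marginals. Indeed, for each state we need a real matrix with prescribed row and column sums of equal total, and such a matrix exists.

Given $h$ as in (L2), assign a value to the common edge that makes $h$ orthogonal to the first coefficient vector. It is then orthogonal to the second as well. Apply (L2) on both sides and merge. □

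**Claim 4.4.** *Suppose that there are ends of both signs and a two-port link $\ell+z_e-\kappa z_f$ with $\kappa>0$. Join $n$ copies of the link in a chain and close it with the ends, obtaining $T_n$. Every description of $P(T_n)$ has an inequality of diameter at least $n$. Every description with integer coefficients has a coefficient of absolute value $\Omega(\max\{\kappa,\kappa^{-1}\}^n)$.*

*Proof of Claim 4.4.* By Claim 4.3, the chain carries a link $\ell_n+z_e-\kappa^nz_f$. Normalize the ends to $\ell_--z_e$ and $\ell_++z_f$. Then $a=\ell_-+\ell_n+\kappa^n\ell_+$ is nonnegative on $P(T_n)$, and by (L1) it vanishes on a nonempty face $G$.

In the zero set of each end, choose one solution for each state. Give those with states $00,11$ weight 1 and the others weight $-1$. Let $\alpha$ and $\beta$ be the resulting vectors $X(\nu)$ for the negative and positive end. They are integer vectors independent of $n$, and they vanish at the ends of the ports. Their supports are at distance at least $n$ in $T_n$.

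Use (L2) on the chain with $h=(\kappa^n,1)$ and merge. This shows that $\kappa^n\alpha+\beta$ is parallel to $G$. The vector $\alpha$ is not parallel to $G$, since the linear part of $a$ takes the value 1 on it.

In any description, the inequalities tight on $G$ define its affine hull when read as equations. One of them therefore has a coefficient vector $b$ with

$$b\cdot\alpha\ne0,\qquad b\cdot\beta=-\kappa^n\,b\cdot\alpha.$$

Its diameter is at least $n$. If $b$ is integral, both products are nonzero integers, which gives the coefficient bound. □

Call the rules of a tree *reduced* if the same states of each edge occur in the rules at its two ends. Replacing each $R_v$ by the set of restrictions of solutions gives reduced rules without changing $P(T)$.

Let $x\in Q(T)\setminus P(T)$. An *obstruction* is a minimal subtree $U$ for which no choice of $z^v\in K_v$, $v\in U$, agrees on all edges of $U$. One exists by Proposition 2.1. It has an edge because every $K_v$ is nonempty.

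**Claim 4.5.** *Let $U$ be an obstruction in a tree with reduced rules. All four states occur on each edge of $U$. For each $v\in U$, the star with rule $R_v$, free neighbors, and ports $E_v\cap E(U)$ carries a link. These links have opposite signs at the two ends of every edge of $U$.*

*Proof of Claim 4.5.* For an edge $e=uv$ of $U$, let $D(v,e)$ be the set of values $z_e^v$ in consistent choices on the component of $U-e$ containing $v$. The sets $D(u,e)$ and $D(v,e)$ are nonempty disjoint closed subintervals of $I_e$. If a state were missing, (1) would make both equal to the same single point. Thus all four states occur.

Fix $v$ and put $J=E_v\cap E(U)$. The box $B=\prod_{e=uv\in J}D(u,e)$ is disjoint from the projection $K$ of $K_v$ on $J$. For each $e\in J$, a consistent choice on the side of $v$ gives a point $p^e\in K$ whose $e$-coordinate lies in $D(v,e)$ and whose other coordinates lie in the intervals of $B$.

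Let $\mathcal G$ be the set of valid functions $\ell+\sum_{e\in J}c_ez_e$ that are negative on $\{x\}\times B$. It is nonempty, by separating this set from $P_v^J$. Every member is nonnegative at $(x,p^e)$ and becomes negative when the $e$-coordinate moves into $D(u,e)$. Hence $c_e\ne0$, and $c_e>0$ exactly when $D(v,e)$ lies above $D(u,e)$. This proves the assertion about signs.

All members of $\mathcal G$ attain their maximum on $B$ at the same corner $z^*$. Choose $g\in\mathcal G$ with a maximal zero set $F\subseteq R_v$. We show that $g$ is a link.

Suppose that some $g'=\ell'+\sum_{e\in J}c'_ez_e$ vanishes on $F$ and that $c'$ is not a multiple of $c$. Subtracting a multiple of $g$ and changing the sign, we may assume that $g'(x,z^*)=0$ and that $c_ec'_e<0$ for some $e$. Let $t_0>0$ be the first value at which a coordinate of $c+tc'$ vanishes.

For $0\le t\le t_0$, the function $g+tg'$ is negative on $\{x\}\times B$. At $t_0$ it has a zero coefficient, so it is not in $\mathcal G$ and hence not valid. The largest $t$ for which it is valid gives a member of $\mathcal G$ with a larger zero set, a contradiction. Thus every such function vanishing on $F$ has $c'$ proportional to $c$. By linear duality, this is (L2).

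Suppose next that a state of $e\in J$ is missing from $F$. Its indicator $\phi$ in (1) vanishes on $F$, so the preceding conclusion gives $J=\{e\}$. Since $\phi(x,z^*)\ge0$, some $\theta\ge0$ makes $g'=\phi+\theta g$ vanish at $(x,z^*)$. This function vanishes on $F$ and is positive on some pattern.

Subtract from $g$ the largest multiple of $g'$ that preserves validity. The result has a larger zero set, is negative at $(x,z^*)$, and is nonnegative at $(x,p^e)$. As $z^*$ is the point of $B$ nearest to $p^e$, the result belongs to $\mathcal G$. This contradiction proves (L1). □

*Proof of Theorem 4.1.* The alternatives exclude each other. Suppose that the first fails for $T$. Then some $x\notin P(T)$ agrees, on each vertex set of diameter at most four, with a point of $P(T)$.

Replace the rules by the restrictions of solutions. The point $x$ satisfies the resulting relaxation, so it has an obstruction $U$. If $U$ were a star, the union of the closed neighborhoods of its vertices would have diameter at most four. A distribution on solutions with mean $x$ on this union would give a consistent choice on $U$. Hence $U$ contains a path with three edges.

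We next realize the links of Claim 4.5 with the original rules. Fix $v\in U$ and restore its rule. For each neighbor $w$, consider the original branch beyond $vw$, with $v$ regarded as free. Keep it if it forbids a state of $vw$. Otherwise replace it by a free pendant vertex. The branches at the ports are all replaced.

The solutions of this gadget restrict exactly to the reduced rule at $v$, so validity and (L1) are preserved. A variation supplied by (L2) gives weight zero to every state of an edge with a missing state. Extend its patterns into each kept branch by a fixed extension for each state. The extended variation still has $X(\nu)=0$, so (L2) is preserved as well.

By Claim 4.3, the two sides of an edge of $U$ give ends of opposite signs. Orient the three-edge path. Two of its edges have the same sign at their tails. Delete these two edges from $U$. The component between them then gives a two-port link with opposite signs, and Claim 4.4 yields the second alternative. □

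*Proof of Theorem 4.2.* For simple pairs, use Theorem 3.1 and Proposition 3.2. For degenerate pairs, replace the rules by the restrictions of solutions. Claim 4.5 excludes obstructions, so the resulting relaxation is exact. The upper bound for tame pairs is Theorem 2.4.

Assume now that the pair is neither simple nor degenerate. Both sets contain positive integers. One side of an edge with four states gives a one-port gadget $H$ that allows all four states and obeys $(\sigma,\rho)$ everywhere except at its outer end.

*Construction of the ends.* Theorem 3.1 and Proposition 3.2 give a tree whose free vertices are pendant, together with a point $x\in Q(T)\setminus P(T)$. Add free pendant vertices until every constrained vertex has degree greater than the least positive element of each set. Extend $x$ by zeros. It remains in $Q(T)\setminus P(T)$.

Now every rule allows all four states on each of its edges, so the rules are reduced. An obstruction contains no free pendant vertex $v$, since there $D(v,e)=I_e$. Claims 4.5 and 4.3 give ends of both signs. Join a copy of $H$ at each nonport edge leading to a free pendant vertex. Every solution extends, so the functions remain ends, and only their outer ends are free.

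*Construction of the links.* Take a star of sufficiently large degree $d$ with the rule $(\sigma,\rho)$ at its center $v$, and make every edge a port. Each of $R^0,R^1$ contains all binary vectors of some weight strictly between 0 and $d$. The differences of its members therefore span at least $\mathbf 1^\perp$. They span $\mathbb R^d$ if the corresponding set of integers has at least two elements.

Let $c\cdot s+c_0\ge0$ be valid on $R^1$, with all $c_e\ne0$. Suppose that every coordinate takes both values on its tight vectors. Suppose also that $c^\perp$ lies in the span of the differences of the tight vectors, and in the span of the differences of $R^0$. Then $c\cdot z+c_0x_v$ is a link. Its zero set consists of the tight vectors with center 1 and all patterns with center 0, which gives (L1). For (L2), combine a variation of the former with neighbor vector $h$ and a variation of the latter with neighbor vector $-h$. Symmetrically, such an inequality on $R^0$ gives a link with $z$-coefficients $-c$.

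Apply this to the cardinality bounds. There is a link with all ports positive if $\min\sigma>0$ or $\rho$ is finite. There is one with all ports negative if $\min\rho>0$ or $\sigma$ is finite. Both exist if one set is a singleton. Both also exist if the sets are intervals, because the pair is not simple. In these cases, close all but two ports of each link with ends, and join the two links. The result has two ports of opposite signs.

In the remaining case, both sets have at least two elements, and one has successive elements $a<b$ with $b-a\ge2$. Take $d>b$ and a set $W$ of $a+1$ neighbors, and let $\overline W$ contain the other neighbors. The inequality

$$s(\overline W)-(b-a-1)\,(s(W)-a)\ge0$$

is valid for that set. It is tight on the $a$-subsets of $W$ and on the $b$-sets containing $W$. Every coordinate takes both values on these vectors. The $b$-sets have affine dimension $|\overline W|-1$, and each of the $|W|$ smaller sets raises the dimension by one. The total is $d-1$, so we obtain a link.

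Close all its ports except one in $W$ and one in $\overline W$. The remaining coefficients have opposite signs, and their absolute values have ratio $b-a-1$. If the pair is not tame, we can choose this ratio to be at least two.

In every case, Claim 4.4 gives the asserted lower bounds, and every vertex of $T_n$ obeys $(\sigma,\rho)$. If pendant vertices are free, take for $H$ a single edge with a free inner end. Nondegeneracy is then not needed. □

Finally, the examples in the last two rows of the table are not degenerate. For induced matchings $(\{1\},\mathbb N)$ and for $(\{1,4\},\mathbb N)$, use the middle edge of a path on four vertices. For perfect domination $(\mathbb N,\{1\})$, use the middle edge of a path on six vertices. For 2-tuple domination, use an edge with two paths of length two attached at each end.

## References

[1] J. A. Telle, Complexity of domination-type problems in graphs, Nordic Journal of Computing 1 (1994) 157–171.

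[2] M. Farber, Domination, independent domination, and duality in strongly chordal graphs, Discrete Applied Mathematics 7 (1984) 115–130.

[3] M. Dell'Amico, J. Neto, On $f$-domination: polyhedral and algorithmic results, Mathematical Methods of Operations Research 90 (2019).

[4] M. Dell'Amico, J. Neto, On total $f$-domination: polyhedral and algorithmic results, Discrete Applied Mathematics 258 (2019).

[5] M. K. Tural, Ç. Arı, Solving the minimum weighted paired-dominating set problem in trees using linear programming, manuscript.

[6] J. Neto, A polyhedral view to a generalization of multiple domination, Discrete Applied Mathematics 313 (2022).

[7] P. Kolman, M. Koutecký, H. R. Tiwary, Extension complexity, MSO logic, and treewidth, arXiv:1507.04907.

[8] M. Conforti, K. Pashkovich, The projected faces property and polyhedral relations, Mathematical Programming 156 (2016) 331–342.

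[9] M. Bouchakour, A. R. Mahjoub, One-node cutsets and the dominating set polytope, Discrete Mathematics 165/166 (1997) 101–123.

[10] A. Engström, T. Kahle, S. Sullivant, Multigraded commutative algebra of graph decompositions, Journal of Algebraic Combinatorics 39 (2014) 335–372.

[11] G. Cornuéjols, General factors of graphs, Journal of Combinatorial Theory, Series B 45 (1988) 185–198.

[12] M. Grötschel, Cardinality homogeneous set systems, cycles in matroids, and associated polytopes, in: The Sharpest Cut, SIAM, 2004, pp. 99–120.
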